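# Deterministic Relay Networks with State Information: Individual State Sequences and Finite Blocklengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicast is considered over finite-alphabet relay networks in which each observation is a function of the transmitted symbols and of a state known at the destinations. Lim, Kim, and Chung gave an asymptotic achievable rate for memoryless states. Their theorem is strengthened to a nonasymptotic bound that allows any state process independent of the message. At positive rates, and with $O(\log n)$ private random bits per relay, one code of length $n$ has small average error on *every* state sequence whose time-expanded minimum cut exceeds the message length by order $\sqrt{n\log n}$. For linear finite field networks, one *deterministic* code needs only a margin of $O(\log n)$ bits, which is optimal on each sequence to within $O(\log n)$ bits. For linear networks with memoryless states, the second-order rate is determined. So is the reliability function near capacity, provided that some minimum cut has random rank. The first-order rate for memoryless states is not increased.

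## I. Introduction

The max-flow min-cut theorem of Ahlswede *et al.* [1] has been carried over to several wireless models. Avestimehr, Diggavi, and Tse [2] treated deterministic networks. Dana *et al.* [3] and Smith and Vishwanath [4] treated erasure networks with broadcast and with interference, respectively. Lim, Kim, and Chung [5] unified these results through deterministic networks with a memoryless state known at the destinations. Their rate was later absorbed into noisy network coding [6], and correlated inputs give larger rates in some nonlinear networks [7], [8]. Strong converses for several of these models appear in [9]. These results are asymptotic and assume a statistical model for the state.

Finer results are known for packet networks without interference. The closest are those of Maymounkov, Harvey, and Lun [10] and of Haeupler, Kim, and Médard [11]. The latter show that random linear coding over a large field attains the minimum cut of the time-expanded network, for any schedule chosen independently of the coding coefficients. For large fields, Lun *et al.* [12] found the error exponent under Poisson traffic, and Dikaliotis *et al.* [13] bounded the sublinear term of the delay. Chen and Wang [14] applied last-passage percolation to erasure lines with global state information. Ling and Scarlett [15] studied two-hop exponents for a fixed number of messages.

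In this paper, we prove a finite-blocklength theorem for the whole class in [5], with broadcast, interference, cycles, and nonlinear channels. It contains the main theorem of [5] and also has a form for individual state sequences, which may be chosen with knowledge of the code. For linear networks over any fixed field we give matching converses. To our knowledge, these results are new for this class.

We use the distinguishability argument of [1], [2], [5], but replace block Markov coding by a single random tree code at each relay. Once a relay distinguishes two messages, it does so forever, so only polynomially many cuts arise. The form of our bound follows the random coding union bound [16]. The use of a few random bits against all state sequences follows Ahlswede [17] and Jahn [18].

## II. Problem Statement and Preliminaries

Logarithms are to base 2, $[k]=\{1,\dots,k\}$, and $X_{\mathcal A}=(X_v:v\in\mathcal A)$. The letter $c$ denotes a constant that depends only on the network and on the input and state pmfs. Its value may change between statements.

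The network has nodes $[N]$, source $1$, and a nonempty set $\mathcal D\subseteq[N]\setminus\{1\}$ of destinations. All alphabets are finite. At time $t$, node $v$ sends $X_{v,t}$ and observes
$$Y_{v,t}=f_v(X_t,S_t),\qquad X_t=(X_{1,t},\dots,X_{N,t}).$$
Every node other than the source is called a relay. A silent node has a one-letter input alphabet.

In an $(n,M)$ code, the source maps a uniform message $m\in[M]$ to $x_1^n(m)$. At time $t$, relay $v$ sends a function of its *history* $y_v^{t-1}$. Destination $d$ estimates $m$ from $(y_d^n,s^n)$. In a code with *seeds of size $L$*, each relay's history begins with an independent symbol, uniform on $[L]$, that no other node sees. A code without seeds is *deterministic*.

Let $P_e(s^n)$ be the probability, over the message and the seeds, that some destination errs when the state sequence is $s^n$. For a random $S^n$ independent of the message, let $\epsilon^*(n,M)$ be the least value of $\mathsf E P_e(S^n)$ over deterministic codes. Let $M^*(n,\epsilon)$ be the largest $M$ with $\epsilon^*(n,M)\le\epsilon$.

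A *cut* is a set $\mathcal U\ni1$ that omits some destination. A *chain* is a nonempty family of cuts totally ordered by inclusion. A *time-expanded cut* is a sequence of cuts $\gamma=(\mathcal U_1\subseteq\dots\subseteq\mathcal U_n)$. It has at most $N-1$ constant stretches. It is determined by an omitted destination and the entry times of the other relays, so the set $\Gamma_n$ of all such sequences has
$$|\Gamma_n|\le|\mathcal D|(n+1)^{N-2}.$$

Fix a product pmf $p=\prod_vp_v$, and let $2^{-b}$ be its smallest positive value. For $x$ in its support and $X'\sim p$, define
$$\imath_{\mathcal U}(x,s)=-\log \mathsf P\{f_{\mathcal U^c}(X'_{\mathcal U},x_{\mathcal U^c},s)=f_{\mathcal U^c}(x,s)\}\in[0,b].$$
Its mean over $X\sim p$ is $H_{\mathcal U}(s)=H(Y_{\mathcal U^c}\mid X_{\mathcal U^c},S=s)$. Put
$$F_n(x^n,s^n)=\min_{\gamma\in\Gamma_n}\sum_{t=1}^n\imath_{\mathcal U_t}(x_t,s_t),\qquad C_n(s^n)=\min_{\gamma\in\Gamma_n}\sum_{t=1}^nH_{\mathcal U_t}(s_t),$$
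and $K_n=2^{Nb}|\mathcal D|(n+1)^{N-2}$.

We use McDiarmid's inequality [19]. If $g$ is a function of independent variables, and changing the $i$th variable changes $g$ by at most $c_i$, then
$$\mathsf P\{g\ge\mathsf Eg+a\}\le\exp\Big(-2a^2\Big/\sum_ic_i^2\Big).\tag{1}$$

## III. Main Results

### A. General state dependent networks

For i.i.d. states, Theorem 1 of [5] says that every rate below
$$R_p=\min_{\mathcal U}H(Y_{\mathcal U^c}\mid X_{\mathcal U^c},S)\tag{2}$$
is achievable. Our main result is the following.

**Theorem 1.** Fix a product pmf $p$, and let $X^n$ be i.i.d. with law $p$ and independent of the state.

(a) For every $n$, every $M$, and every distribution of $S^n$,
$$\epsilon^*(n,M)\le\mathsf E\min\{1,\,K_n(M-1)2^{-F_n(X^n,S^n)}\}.$$

(b) For $n\ge\max\{2,N\ln|\mathcal S|\}$ and $M\ge n^4$, there is one code with seeds of size $n^4$ such that, for all $s^n$ simultaneously,
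$$P_e(s^n)\le\mathsf E\min\{1,\,K_nn^{4N}M2^{-F_n(X^n,s^n)}\}+1/n .$$
In particular, $P_e(s^n)\le3/n$ whenever $C_n(s^n)\ge\log M+c\sqrt{n\log n}$.

*Remark 1.* If the state is stationary and ergodic, so is $(X_t,S_t)$. The partial sums of each $\imath_{\mathcal U}$ up to time $n$ then stay within $o(n)$ of their means almost surely. Each $\gamma$ has at most $N-1$ stretches, so $F_n/n\to R_p$. Thus part (a) contains the theorem of [5] and extends it to ergodic states.

*Remark 2.* Fixed cuts cannot replace time-expanded ones. Take two binary hops, with the first switched off in the first half of the block and the second switched off in the second half. Each fixed cut has value $n/2$, but $C_n=0$ and nothing gets through.

*Example 1.* The seeds in part (b) cannot be removed in general. Let all symbols be binary, let relay 2 observe nothing, and let the destination observe $Y_3=X_1(X_2\oplus S)$. For uniform $p$, we have $C_n(s^n)=n/2$ for every $s^n$. A deterministic code fixes $x_2^n$, and the state sequence $s^n=x_2^n$ blocks it completely.

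For i.i.d. states we need two further definitions. First, let $E_{\mathcal U}(\rho)=-\log\mathsf E\,2^{-\rho\imath_{\mathcal U}(X,S)}$ and
$$E_r(R)=\min_{\text{chains }\mathcal C}\ \max_{0\le\rho\le1}\ \min_{\mathcal U\in\mathcal C}\,[E_{\mathcal U}(\rho)-\rho R].$$
Define $E_{sp}(R)$ in the same way, with a supremum over all $\rho\ge0$. Since $E'_{\mathcal U}(0)\ge R_p$, we have $E_r(R)>0$ for $R<R_p$.

Second, let $\mathcal K$ be the family of *minimum cuts*, those attaining (2). For a path $g:[0,1]\to\mathbb R^{\mathcal K}$, put
$$\Psi(g)=\inf\sum_{j=1}^k\,[g_{\mathcal U_j}(\tau_j)-g_{\mathcal U_j}(\tau_{j-1})].$$
The infimum is over chains $\mathcal U_1\subsetneq\dots\subsetneq\mathcal U_k$ in $\mathcal K$ and times $0=\tau_0\le\dots\le\tau_k=1$. Let $B$ be a centered Brownian motion with the covariance of $(\imath_{\mathcal U}(X,S))_{\mathcal U\in\mathcal K}$, and set
$$W=\Psi(B),\qquad\kappa(\epsilon)=\max\{w:\mathsf P\{W\ge w\}\ge1-\epsilon\}.$$

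**Theorem 2.** For i.i.d. states, any product pmf $p$, any $R>0$, and fixed $\epsilon\in(0,1)$,

(a) $\epsilon^*(n,\lceil2^{nR}\rceil)\le K_n^2\,2^{-nE_r(R)}$;

(b) $\log M^*(n,\epsilon)\ge nR_p+\sqrt n\,\kappa(\epsilon)-O(\log n)$.

### B. Linear finite field fading networks

Now let the inputs be vectors over $GF(q)$ and let
$$Y_v=\sum_uS_{u,v}X_u,$$
where the matrices $S_{u,v}$ are functions of the state. Node $v$ may also observe any function of the state. This covers the linear networks of [2], [4], [5] and, for inputs in a finite field, the erasure networks of [3].

Let $G_{\mathcal U}(s)$ be the transfer matrix from $\mathcal U$ to $\mathcal U^c$, and take $p$ uniform. Then
$$\imath_{\mathcal U}(x,s)=r_{\mathcal U}(s):=\operatorname{rank}G_{\mathcal U}(s)\log q,$$
so $F_n=C_n$. For i.i.d. states, $R_p$ is the capacity $C$ [5, Theorem 2].

**Theorem 3.** Consider a linear network.

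(a) Every $(n,M)$ code satisfies $P_e(s^n)\ge1-2^{C_n(s^n)}/M$. This holds even if the code has seeds and all nodes know $s^n$ in advance.

(b) There is $n_0$, depending only on the network, such that for $n\ge n_0$ and $M\ge n^4$ one deterministic code satisfies
$$P_e(s^n)\le n^cM2^{-C_n(s^n)}+3/n\qquad\text{for all }s^n.$$

*Remark 3.* Suppose that an adversary who knows the code, but not the message, picks $s^n$ from an arbitrary nonempty set $\mathcal A_n$. By Theorem 3, the capacity for deterministic codes and average error is
$$\liminf_{n\to\infty}\ \frac1n\min_{s^n\in\mathcal A_n}C_n(s^n).$$

**Theorem 4.** Consider a linear network with i.i.d. states.

(a) For fixed $\epsilon\in(0,1)$,
$$\log M^*(n,\epsilon)=nC+\sqrt n\,\kappa(\epsilon)+O(\log n).$$

(b) For $0<R<C$, every limit point of $-\frac1n\log\epsilon^*(n,\lceil2^{nR}\rceil)$ lies between $E_r(R)$ and $\lim_{R'\uparrow R}E_{sp}(R')$. If some minimum cut has nonconstant rank, both bounds equal $E_r(R)$ on an interval $R_0<R<C$.

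*Example 2.* Consider the binary diamond network
$$Y_2=S_{1,2}X_1,\qquad Y_3=S_{1,3}X_1,\qquad Y_4=S_{2,4}X_2\oplus S_{3,4}X_3,$$
whose four gains are independent and equal to zero with probability $\alpha\in(0,1)$. The minimum cuts are $\{1\}$ and $\{1,2,3\}$. Their ranks are independent, with mean $C=1-\alpha^2$ and variance $V=\alpha^2(1-\alpha^2)$.

By Baryshnikov's identity [20], $-W/\sqrt V$ is distributed as the largest eigenvalue of a $2\times2$ GUE matrix with unit-variance entries. This is the law of $(Z+\chi_3)/\sqrt2$, where $Z$ is standard normal and $\chi_3$ is an independent chi variable with three degrees of freedom. The second-order term is therefore not Gaussian.

*Example 3.* Let the first of two hops carry one noiseless bit. Let the second carry a three-bit packet that is erased with probability $1/2$. Then $C=1$ and
$$E_{\{1\}}(\rho)=\rho,\qquad E_{\{1,2\}}(\rho)=-\log\frac{1+2^{-3\rho}}2.$$
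These curves cross at $\rho^*=\log\frac{1+\sqrt5}2<1$, where the second has slope below $0.58$. For $0.58<R<1$, both $E_r$ and $E_{sp}$ therefore equal $(1-R)\rho^*$, and this is the reliability function.

It vanishes as $R\uparrow1$, while the sphere-packing exponents of both cuts stay above $0.08$. Thus the reliability function can be strictly smaller than the sphere-packing exponent of every cut. The equation for $\rho^*$ also occurs in Sahai's focusing bound [21].

## IV. Proof of Theorem 1

We analyze codes with seeds of size $L$. Deterministic codes are the case $L=1$.

*Codebook generation:* Draw $M$ independent source codewords with i.i.d. $p_1$ symbols. For each relay $v$, time $t$, and history $y_v^{t-1}$, including its seed, draw an independent *entry* $x_{v,t}(y_v^{t-1})\sim p_v$.

*Encoding:* The source sends its codeword, and each relay sends the entry indexed by its current history.

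*Decoding:* Knowing $s^n$, a destination can simulate the network for every choice of message and seeds. It declares the unique message that reproduces its history for some choice of seeds. If there is no unique such message, it declares an error.

*Analysis of the probability of error:* Fix $s^n$ and the true message and seeds. Fix also a competitor, consisting of a different message and any seeds. Let $X^n$ and $X'^n$ be the inputs in the two runs of the network. Let $\Delta_t$ consist of the source and the relays whose two histories differ at the end of time $t$. Then $\Delta_0\subseteq\Delta_1\subseteq\cdots$. The competitor causes an error only if $\Delta_n$ omits a destination, that is, only if $(\Delta_1,\dots,\Delta_n)\in\Gamma_n$.

The entries for time $t$ are independent of all earlier ones. Hence, given both runs up to time $t-1$:

- $X_t$ has law $p$;
- $X'_{v,t}=X_{v,t}$ for $v\notin\Delta_{t-1}$;
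- the $X'_{v,t}$ with $v\in\Delta_{t-1}$ have laws $p_v$ and are independent of each other and of $X_t$.

The conditional law of $X_t$ does not depend on the past. So $X^n$ is i.i.d., and this description of $X'_t$ remains valid after conditioning on all of $X^n=x^n$. Given $x^n$ and the past, if $\Delta_{t-1}=\mathcal U$, then $\Delta_t=\mathcal U$ with probability $2^{-\imath_{\mathcal U}(x_t,s_t)}$.

Take $\gamma\in\Gamma_n$ and put $\mathcal U_0=\Delta_0$. We may assume $\mathcal U_0\subseteq\mathcal U_1$, since otherwise $\gamma$ cannot occur. The cut changes fewer than $N$ times, so
$$\mathsf P\{\Delta_t=\mathcal U_t\ \forall t\mid x^n\}\le\prod_{t:\,\mathcal U_{t-1}=\mathcal U_t}2^{-\imath_{\mathcal U_t}(x_t,s_t)}\le2^{Nb-F_n(x^n,s^n)}.\tag{3}$$
Sum over $\gamma$ and over the $(M-1)L^{N-1}$ competitors, and truncate at 1. Averaged over codebooks,
$$\mathsf E P_e(s^n)\le\mathsf E\min\{1,\,K_n(M-1)L^{N-1}2^{-F_n(X^n,s^n)}\}.\tag{4}$$
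Taking $L=1$ and averaging over $S^n$ proves part (a).

*One code for all state sequences:* Take $L=n^4$. For a given codebook, let $e(s^n)$ be the least value of $P_e(s^n)$ over all decoders. The destinations know $s^n$, so these minima can be attained simultaneously.

Split the codebook into independent pieces: the $M$ source codewords, and one table of entries for each relay and each seed value. Replacing a codeword affects the run only with probability $1/M$. Replacing a table affects it only with probability $1/L$. Since the old decoders can be retained, $e(s^n)$ changes by at most these amounts.

The squares of these bounds sum to $1/M+(N-1)/L\le N/n^4$. By (1),
$$\mathsf P\{e(s^n)\ge\mathsf Ee(s^n)+1/n\}\le e^{-2n^2/N}<|\mathcal S|^{-n}.$$
Some codebook avoids these events for all $s^n$. Together with (4), this gives the first claim of part (b).

For the second claim, apply (1) to $\sum_t\imath_{\mathcal U_t}(X_t,s_t)$ for each $\gamma$. This gives
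$$\mathsf P\{F_n(X^n,s^n)<C_n(s^n)-a\}\le|\Gamma_n|\exp(-2a^2/(nb^2)),$$
which is at most $1/n$ for a suitable $a=O(\sqrt{n\log n})$. Off this event, $K_nn^{4N}M2^{-F_n}\le1/n$ if $c$ is large enough. ∎

## V. Proof of Theorem 3

### A. Converse

Fix $s^n$, the seeds, and $\gamma\in\Gamma_n$, and consider the transcript $(y_{\mathcal U_t^c,t})_{t\le n}$. A node outside $\mathcal U_t$ is outside all earlier cuts. Hence the transcript before time $t$ determines $x_{\mathcal U_t^c,t}$.

The next term of the transcript then lies in a fixed coset of the column space of $G_{\mathcal U_t}(s_t)$. So there are at most $2^{\sum_tr_{\mathcal U_t}(s_t)}$ transcripts. Each contains all the observations of some fixed destination. Minimizing over $\gamma$, at most $2^{C_n(s^n)}$ messages are decoded correctly everywhere. Averaging over the seeds proves part (a).

### B. A deterministic code

Without seeds, one entry may be used by many messages, and the concentration argument of Section IV fails. We isolate such entries by labeling the messages, and then remove the labels by passing to a subcode. Put
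$$L=n^6,\qquad\Lambda=\prod_{v\ne1}nL|\mathcal Y_v|,\qquad M'=n|\mathcal D|\Lambda M .$$
Here $L$ is only a threshold. Draw a codebook as in Section IV, with $M'$ messages, uniform inputs, and no seeds. Fix $s^n$.

*Labels:* Call a history of relay $v$ *heavy* if more than $M'/L$ messages produce it, and *light* otherwise. Extensions of light histories are light.

At time $t$, the label of a message records one string for each relay. This string is the shortest light prefix of the relay's history if there is one, and the whole history otherwise. Write $m\sim_tm'$ if the labels of $m$ and $m'$ agree at time $t$. Three facts follow.

1. If $m\sim_tm'$, then $m\sim_{t-1}m'$, because earlier labels are truncations of later ones.
2. If $m\sim_tm'$ and their histories differ at a relay, then both histories are light.
3. There are at most $\Lambda$ labels at time $n$. Indeed, a relay has fewer than $L$ heavy histories of each length, and each recorded string extends one of them by one symbol.

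*A potential function:* For sets $\mathcal A\ni1$, put $\beta_t(\mathcal A)=0$ if $\mathcal A$ is not a cut. For cuts, put $\beta_n(\mathcal A)=1$ and
$$\beta_{t-1}(\mathcal A)=2^{-r_{\mathcal A}(s_t)}\beta_t(\mathcal A)+\sum_{\mathcal B\supsetneq\mathcal A}\beta_t(\mathcal B).$$
Expanding the recursion and bounding each product as in (3) gives $\beta_0(\{1\})\le K_n2^{-C_n(s^n)}$.

Let $\Delta_t(m,m')$ be defined as in Section IV, and set
$$\Phi_t=\frac1{M'}\min_{\mathcal G\subseteq[M']}\Big[M'-|\mathcal G|+\sum_{\substack{m,m'\in\mathcal G\\ m\ne m',\ m\sim_tm'}}\beta_t(\Delta_t(m,m'))\Big].$$
Taking $\mathcal G=[M']$ shows that $\Phi_0\le M'K_n2^{-C_n(s^n)}$. Let $\Phi'_t$ be the same expression as $\Phi_t$, with $\sim_{t-1}$ in place of $\sim_t$. By fact 1, $\Phi_t\le\Phi'_t$.

Condition on all source symbols and entries before time $t$, and on the time-$t$ entries indexed by heavy histories. The remaining time-$t$ variables are the source symbols and the light entries. They are independent and uniform.

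Suppose $m\ne m'$, $m\sim_{t-1}m'$, and $\Delta_{t-1}(m,m')=\mathcal A$. By fact 2, the difference between the two inputs at time $t$ is uniform on the nodes of $\mathcal A$ and zero elsewhere. If $\mathcal A$ is a cut, linearity gives $\Delta_t=\mathcal A$ with probability $2^{-r_{\mathcal A}(s_t)}$. In all cases, therefore, $\mathsf E\beta_t(\Delta_t)\le\beta_{t-1}(\mathcal A)$. Using the set $\mathcal G$ that attains $\Phi_{t-1}$, we obtain
$$\mathsf E\Phi'_t\le\Phi_{t-1}.$$

Now change one of the remaining variables, and let $\mathcal J$ be the set of messages that use it. Only pairs that meet $\mathcal J$ are affected. We may delete $\mathcal J$ from $\mathcal G$, so $\Phi'_t$ changes by at most $|\mathcal J|/M'\le1/L$. These bounds sum to at most 1 at each node, so their squares sum to at most $N/L$. By (1),
$$\mathsf P\{\Phi_t>\Phi_{t-1}+n^{-2}\}\le e^{-2n^2/N}.$$
For large $n$, a union bound over $t$ and $s^n$ yields one codebook with
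$$\Phi_n\le M'K_n2^{-C_n(s^n)}+1/n\qquad\text{for all }s^n.\tag{5}$$
We fix this codebook.

*Passing to a subcode:* Call two messages *confusable* if they give the same observations at some destination. For distinct messages this means $\beta_n(\Delta_n)=1$. Start from the set attaining $\Phi_n$, and delete one member of each confusable pair with equal labels.

The resulting set $\mathcal G^*$ depends on $s^n$ and omits at most $M'\Phi_n$ messages. By fact 3, each of its members is confusable with at most $|\mathcal D|\Lambda$ members, itself included.

Draw $m_1,\dots,m_M$ independently and uniformly from $[M']$, and encode message $j$ as $m_j$. Each destination looks for the unique $j$ such that $m_j\in\mathcal G^*$ and $m_j$ reproduces its observations. The expected error probability is at most
$$\Phi_n+M|\mathcal D|\Lambda/M'=\Phi_n+1/n.$$

Changing one $m_j$ changes the error probability of the best decoders by at most $1/M$. By (1), that error probability exceeds its mean by $1/n$ with probability at most $e^{-2n^2}$. Another union bound over $s^n$, combined with (5), gives one deterministic code with
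$$P_e(s^n)\le M'K_n2^{-C_n(s^n)}+3/n\qquad\text{for all }s^n.$$
Finally, $M'K_n\le n^cM$. ∎

## VI. Memoryless States

Throughout this section, $F_n=F_n(X^n,S^n)$.

### A. Error exponents

*Proof of Theorem 2(a).* For any choice of $\rho_\gamma\in[0,1]$,
$$\min\{1,K_n2^{nR-F_n}\}\le K_n\sum_{\gamma}2^{\rho_\gamma(nR-\sum_t\imath_{\mathcal U_t}(X_t,S_t))}.$$
The cuts of $\gamma$ form a chain. Choose $\rho_\gamma$ to attain the maximum for that chain in the definition of $E_r$. By independence over time, each summand then has mean at most $2^{-nE_r(R)}$. Apply Theorem 1(a) and $|\Gamma_n|\le K_n$. ∎

*Proof of Theorem 4(b).* The lower bound is Theorem 2(a). For the upper bound, Theorem 3(a) gives
$$\epsilon^*(n,\lceil2^{nR}\rceil)\ge\tfrac12\,\mathsf P\{C_n(S^n)\le nR-1\}.\tag{6}$$
Fix $R'<R$ and a chain $\mathcal C$ attaining $E_{sp}(R')$. Each $E_{\mathcal U}$ is concave. By the minimax theorem, there is a pmf $\lambda$ on $\mathcal C$ with
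$$E_{sp}(R')=\sup_{\rho\ge0}\Big[\sum_{\mathcal U}\lambda_{\mathcal U}E_{\mathcal U}(\rho)-\rho R'\Big].\tag{7}$$

Let $\gamma$ run through $\mathcal C$ in increasing order, spending $\lambda_{\mathcal U}n+O(1)$ steps at $\mathcal U$. Its weight $\sum_tr_{\mathcal U_t}(S_t)$ is at least $C_n(S^n)$ and is a sum of independent bounded variables. Its normalized logarithmic moment generating function converges to a finite, differentiable limit.

The Gärtner–Ellis theorem [22, Theorem 2.3.6] therefore applies. The probability that this weight is below $n(R+R')/2$ has exponent at most the right side of (7). Substitute in (6) and let $R'\uparrow R$.

Now let $\mathcal U_*$ be a minimum cut with nonconstant rank. Then $E_{\mathcal U_*}$ is strictly concave, with slope $C$ at zero. For $E'_{\mathcal U_*}(1)\le R<C$, the maximum of $E_{\mathcal U_*}(\rho)-\rho R$ occurs at some $\rho\le1$. Hence $E_{sp}(R)\le C-R$.

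For any chain $\mathcal C$, the function $g=\min_{\mathcal U\in\mathcal C}E_{\mathcal U}$ is concave with $g(0)=0$. There are two cases.

- If $g(1)\ge C$, the term of $\mathcal C$ in $E_r(R)$ is at least $C-R\ge E_{sp}(R)$.
- If $g(1)<C$ and $R>g(1)$, then $g(\rho)-\rho R<0$ for $\rho\ge1$. The terms of $\mathcal C$ in $E_r$ and $E_{sp}$ then coincide.

There are finitely many chains, and $E_r\le E_{sp}$ always holds. So $E_r=E_{sp}$ on some interval $(R_0,C)$. Continuity of $E_r$ completes the proof. ∎

### B. Second-order rates

We use the following consequence of Zaitsev's theorem [23]. Given a bounded, centered law on $\mathbb R^k$, there is a constant $c$ with this property. For every $n\ge2$, a random walk with that step law can be coupled with a Gaussian walk of the same covariance so that, with probability at least $1-1/n$, their first $n$ positions differ by at most $c\log n$.

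**Lemma 1.** For each $n\ge2$, $F_n$ and $W$ can be coupled so that
$$\mathsf P\{|F_n-nR_p-\sqrt nW|>c\log n\}\le c/n.$$

*Proof.* Let $T_{\mathcal U}(j)=\sum_{t\le j}(\imath_{\mathcal U}(X_t,S_t)-R_p)$, and let $\mu_{\mathcal U}\ge0$ be its drift. Let $\tilde F_n\ge F_n$ be the minimum that defines $F_n$, restricted to sequences of minimum cuts. We first show that $\tilde F_n-F_n=O(\log n)$ with probability $1-O(1/n)$. This is trivial if every cut is minimum.

Otherwise, let $\delta$ be the smallest positive drift. For $i<j$ and $a>0$, (1) gives
$$\mathsf P\{|T_{\mathcal U}(j)-T_{\mathcal U}(i)-(j-i)\mu_{\mathcal U}|>\delta(j-i)/2+a\}\le2e^{-4\delta a/b^2}.$$
For a suitable $a=O(\log n)$, with probability $1-O(1/n)$ none of these events occurs, for any $i<j\le n$ and any $\mathcal U$. In that case, replacing a nonminimum cut by a minimum cut on any time interval raises the weight by at most $2a$.

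Given $\gamma$, replace each nonminimum stretch by the last minimum cut used before it. If there is none, use the first minimum cut in $\gamma$, or a fixed minimum cut if $\gamma$ contains none. The new sequence is still nested. Thus $\tilde F_n\le F_n+2Na$.

Next, $\tilde F_n-nR_p$ is exactly the value of $\Psi$ on the path $\tau\mapsto(T_{\mathcal U}(\lfloor n\tau\rfloor))_{\mathcal U\in\mathcal K}$. Apply Zaitsev's coupling and interpolate the Gaussian walk by Brownian bridges. With probability $1-O(1/n)$, this path is then uniformly within $O(\log n)$ of $\sqrt nB$. The lemma follows because $\Psi$ is positively homogeneous and $2N$-Lipschitz in the supremum norm. ∎

**Lemma 2.** The function $\kappa$ is locally Lipschitz on $(0,1)$.

*Proof.* The functional $\Psi$ is an infimum of linear functionals, so it is concave. Gaussian measures are log-concave [24]. Hence $w\mapsto\mathsf P\{W\ge w\}$ is log-concave, and $u\mapsto\kappa(1-e^{-u})$ is concave on $(0,\infty)$. This function is also finite, so it is locally Lipschitz. ∎

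*Proof of Theorem 2(b).* Let $c$ be the constant of Lemma 1, and put $\epsilon_\pm=\epsilon\pm(c+1)/n$. By Lemma 2, $\sqrt n\,\kappa(\epsilon_\pm)=\sqrt n\,\kappa(\epsilon)+o(1)$. Let
$$a=nR_p+\sqrt n\,\kappa(\epsilon_-)-c\log n-\log(nK_n).$$
If $a<0$, the claim is trivial. Otherwise take $M=\lfloor2^a\rfloor$. By Theorem 1(a) and Lemma 1,
$$\epsilon^*(n,M)\le\mathsf P\{F_n<a+\log(nK_n)\}+\frac1n\le\mathsf P\{W<\kappa(\epsilon_-)\}+\frac{c+1}n\le\epsilon.$$
Since $\log M\ge a-1$ and $\log K_n=O(\log n)$, the claim follows. ∎

*Proof of Theorem 4(a).* Achievability is Theorem 2(b). For the converse, write
$$\log M=nC+\sqrt n\,w+(c+1)\log n,$$
and suppose that $w>\kappa(\epsilon_+)$. By Theorem 3(a) and Lemma 1, the probability of correct decoding is at most
$$\mathsf P\{F_n\ge\log M-\log n\}+\frac1n\le\mathsf P\{W\ge w\}+\frac{c+1}n<1-\epsilon.$$
Hence $\log M^*(n,\epsilon)\le nC+\sqrt n\,\kappa(\epsilon_+)+(c+1)\log n$, as required. ∎
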